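# Marginal Consistency over Commutative Semirings: Solvability Implies Descent and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Werner's marginal consistency algorithm bounds a semiring partition function by repeatedly equalizing the overlapping marginals of two factors while keeping their product. Its bound was known to be monotone under a Cauchy-Schwarz assumption, and its convergence was known in particular semirings. We characterize the commutative semirings with identity in which the update always exists, and those in which it is unique. Existence alone implies the Cauchy-Schwarz inequality up to a factor arbitrarily close to one, and exactly if addition is idempotent. Our main result concerns topological semirings whose order intervals have compact closure. In such a semiring, if the update always exists, then every network has a convergent run under every update schedule. All runs converge if and only if the update is also unique. Outside this class, we prove convergence in expectation semirings and divergence in the lexicographic max-sum semiring.

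**Index Terms**—Partition function, commutative semiring, marginal consistency, message passing, max-sum diffusion, constraint propagation, Positivstellensatz

## 1 Introduction

Given a hypergraph $E\subseteq 2^V$ and factors $f_A$ with values in a commutative semiring $(S,+,\times)$, the *partition function* and its basic upper bound are

$$\sum_{x_V}\prod_{A\in E}f_A(x_A)\;\le\;\prod_{A\in E}\sum_{x_A}f_A(x_A)=U(f). \tag{1}$$

Depending on $S$, the left-hand side expresses constraint satisfaction, MAP inference or weighted counting.

Werner [13] proposed to improve $U(f)$ by an algorithm that unifies max-sum diffusion with constraint propagation. Each iteration replaces two factors by factors with the same product and equal overlapping marginals. He proved that the bound does not increase if $S$ has a square root satisfying the Cauchy-Schwarz inequality [13, Theorem 4], and that the algorithm converges in distributive lattices [13, Theorem 10] (cf. [4]). He left two problems open [13, Sections 3.2 and 3.3]: to characterize the semirings in which the iteration can be carried out, and those in which the algorithm converges.

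Convergence has been studied one semiring at a time. Over the positive reals, the algorithm is block-coordinate descent on a smooth convex function [13, Section 5.4]. Voráček and Werner [12] proved the long-conjectured convergence of max-sum diffusion with finite weights. For the truncated max-sum and expectation semirings, [13] reports experiments. The related question of when local consistency implies global consistency, which does not involve the algorithm, is treated in [1].

### 1.1 Contribution

We solve the first problem for all commutative semirings with identity (Theorem 1). We then show that the Cauchy-Schwarz inequality, up to a factor $1+\varepsilon$ that cannot be avoided in general, is a consequence of solvability (Theorem 2). Our main result (Theorem 3) solves the second problem under one topological assumption:

> *If order intervals have compact closure and the update always exists, then the algorithm can be run so that it converges, under any schedule. All runs converge exactly when squaring is a bijection and $a+b$ divides $a^2$ for all $a,b$.*

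We assume no total order, idempotency, cancellation or division. The topological assumption holds in every compact semiring, in the max-sum and sum-product semirings with or without zero, and in all products of these. Section 6 shows that it cannot be omitted and treats expectation semirings, which violate it. We do not obtain convergence rates.

The proof transfers inequalities from the sum-product and max-sum semirings to the abstract one. Testing an ordered semiring against these two is the principle behind Fritz's comparison theorems [6], [7]. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

A **semiring** is always commutative and has an identity $1$. It need not have a zero. Its **canonical preorder** is given by $a\le b$ if $a=b$ or $a+c=b$ for some $c$. Both operations are monotone. We write $a\lesssim b$ if $a\le nb$ for some positive integer $n$. This is again a preorder compatible with both operations. We write $s\mid a$ if $a=sc$ for some $c$. The symbol $\varepsilon$ denotes a positive rational, $\mathbb R_+=[0,\infty)$, and $\mathbb R_{++}=(0,\infty)$.

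We use the terminology of [13]. Each variable $i\in V$ has a finite non-empty domain $X_i$, and $X_A=\prod_{i\in A}X_i$. A **network** consists of factors $f_A\colon X_A\to S$, $A\in E$. We view it as a vector in $S^N$, indexed by the $N$ **tuples** $(A,x_A)$. The **marginal** $f_A|_C$ is obtained by summing out the variables $A\setminus C$. Networks are **equivalent** if they have the same product $\prod_A f_A$.

We will use the following substitute for cancellation.

**Lemma 1.** *If $xs=ys$, $s\mid x^k$ and $s\mid y^k$, then $x^{2k}=y^{2k}$.*

*Proof.* We have $x\cdot x^k=y\cdot x^k$ and $x\cdot y^k=y\cdot y^k$. Applying each identity $k$ times gives $x^{2k}=x^ky^k=y^{2k}$. □

## 3 Enforcing Marginal Consistency

### 3.1 The Algorithm

An **update** of two distinct factors replaces them by a solution to

$$f'_A\times f'_B=f_A\times f_B,\qquad f'_A|_{A\cap B}=f'_B|_{A\cap B}. \tag{2}$$

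This system consists of independent **blocks**, one for each $x_{A\cap B}$. A block $e=(I,I')$ is a pair of disjoint sets of tuples, its two **sides**. If the sides carry the vectors $a$ and $b$, the equations read

$$a'_ib'_j=a_ib_j\quad\text{for all }i,j,\qquad \sum_i a'_i=\sum_j b'_j. \tag{3}$$

Any two vectors can occur, as the case $A\cap B=\emptyset$ shows.

Let $J\subseteq\binom E2$. A **schedule** is a sequence of pairs from $J$ in which each pair occurs infinitely often. A **run** is a sequence of networks obtained by updating these pairs in turn, with any choice of solutions. We may update the blocks of a pair one at a time, since convergence of this finer sequence implies convergence of the run.

**Definition 1.** *A semiring is **solvable** if (3) always has a solution, and **uniquely solvable** if (3) always has exactly one.*

### 3.2 Solvable Semirings

**Definition 2.** *A **splitting** of $a\in S^m$ is a vector $u\in S^m$ such that $a_i=u_i(u_1+\dots+u_m)$ for all $i$.*

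If $u,v$ are splittings of $a,b$, then

$$a'_i=u_i\sum_j v_j,\qquad b'_j=v_j\sum_i u_i \tag{4}$$

solves (3). We call such solutions, and runs composed of them, **standard**.

**Theorem 1.**

1) *A semiring is solvable if and only if every vector has a splitting. In that case every element is a square, and $a\le s$ implies $s\mid a^2$.*
2) *A semiring is uniquely solvable if and only if squaring is a bijection and $a+b\mid a^2$ for all $a,b$.*

*Proof.* 1) Splittings suffice by (4). Conversely, if $b=(1)$ in (3), then $a'$ is a splitting of $a$. Splitting a vector of length one gives a square root. If $s=a+b$, splitting $(a,b)$ gives $a=ut$ and $s=t^2$, so $a^2=u^2s$.

2) Let $S$ be uniquely solvable. If $x^2=y^2$, then both $(x,x)$ and $(y,y)$ solve (3) for $a=b=(x)$, so $x=y$. The other conditions follow from part 1.

Conversely, assume the two conditions. Given $a\in S^m$, let $c=\sqrt{\sum_i a_i}$. Taking square roots in $c^2\mid a_i^2$, we can write $a_i=cp_i$. Put $s=\sum_i p_i$, so that $cs=c^2$, and write $p_i^2=st_i$. The elements $u_i=\sqrt{ct_i}$ satisfy

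$$(cu_i)^2=c^3t_i=c^2st_i=a_i^2,$$

hence $cu_i=a_i$. Their sum $\sigma=\sqrt c\sum_i\sqrt{t_i}$ satisfies $\sigma c=c\cdot c$ and $c\mid\sigma^2$. Lemma 1 gives $\sigma^4=c^4$, so $\sigma=c$. Thus $u$ is a splitting.

In any solution to (3), the common sum $c$ is determined by $c^2=(\sum_i a_i)(\sum_j b_j)$. Moreover, $a'_ic=a_i\sum_j b_j$ and $c\mid(a'_i)^2$. By Lemma 1 this determines $(a'_i)^4$, and hence $a'_i$. The same holds for $b'_j$. □

In a solvable semiring, every $s\ge1$ divides $1$. In particular, positive integers are invertible, so positive rationals can be used as scalars.

## 4 Upper Bound on Partition Function

In this section $S$ is solvable. A **polynomial** is non-zero and has non-negative rational coefficients, so it can be evaluated in $S$. Let $\Delta=\{p\in\mathbb R_+^m\mid\sum_i p_i=1\}$.

**Lemma 2.** *Let $F,G$ be homogeneous polynomials of the same degree $D\ge1$ with $F<G$ on $\Delta$. Then $F(a)\le G(a)$ for all $a\in S^m$.*

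*Proof.* Split $a$, split the result, and so on. After $k$ steps we have

$$a_i=w_i\tau^{n},\qquad \tau=\sum_i w_i,\qquad n=2^k-1. \tag{5}$$

Thus $F(a)=\tau^{nD}F(w)$ and $G(a)=\tau^{nD}G(w)$. Pólya's theorem [11] says that a real form positive on $\Delta$ has non-negative coefficients after multiplication by any sufficiently high power of the sum of the variables. Apply it to $G-F$ and take $k$ large. □

**Definition 3.** *We write $a\preceq b$ if $a\le(1+\varepsilon)b$ for every $\varepsilon$.*

This is a preorder that contains $\le$ and is compatible with both operations.

**Theorem 2.** *In a solvable semiring, every standard update $f\mapsto f'$ satisfies $U(f')\preceq U(f)$. If addition is idempotent, every update satisfies $U(f')\le U(f)$.*

*Proof.* Lemma 2 gives

$$2xy\preceq x^2+y^2. \tag{6}$$

Let $p_i,q_i$ be the sums of the two splittings in the $i$th block of the pair. The contribution of the pair to $U$ changes from $(\sum_i p_i^2)(\sum_i q_i^2)$ to

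$$\Big(\sum_i p_iq_i\Big)^2=\sum_i p_i^2q_i^2+\sum_{i<j}2(p_iq_j)(p_jq_i)\preceq\Big(\sum_i p_i^2\Big)\Big(\sum_i q_i^2\Big).$$

If addition is idempotent, all positive rationals equal $1$ in $S$, so (6) reads $xy\le x^2+y^2$. Let the $i$th block have sums $\alpha_i,\beta_i$ before an arbitrary update and the common sum $c_i$ after it. Then

$$\Big(\sum_i c_i\Big)^2\le\sum_i c_i^2=\sum_i\alpha_i\beta_i\le\Big(\sum_i\alpha_i\Big)\Big(\sum_i\beta_i\Big).\qquad\square$$

Since $\preceq$ is transitive, the factors $1+\varepsilon$ do not accumulate along a run. For semirings with division, an inequality of type (6) appears in [6].

**Example 1.** The relation $\preceq$ cannot always be replaced by $\le$. The semiring $\mathbb R_{++}^2$ with componentwise operations is uniquely solvable. Take two blocks with singleton sides, let all first components be $1$, and let the second components of $f_A$ and $f_B$ be $(1,4)$ and $(4,1)$. The update changes $U$ from $(4,25)$ to $(4,16)$. These are incomparable under $\le$, because $(0,9)\notin\mathbb R_{++}^2$.

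## 5 Convergence

**Definition 4.** *A subset of $S$ is **bounded** if it lies in an interval $\{x\mid a\le x\le b\}$. A semiring with a Hausdorff topology is **interval-compact** if both operations are jointly continuous and every bounded set has compact closure.*

**Theorem 3.** *Let $S$ be an interval-compact semiring.*

1) *Every network has a convergent run under every schedule if and only if every vector over $S$ has a splitting. The run $(f^k)$ can then be chosen standard, so that $U(f^l)\preceq U(f^k)$ for $l\ge k$.*
2) *The semiring is solvable and all its runs converge if and only if squaring is a bijection and $a+b\mid a^2$ for all $a,b$.*

*The limit of any convergent run is equivalent to the initial network and satisfies $f_A|_{A\cap B}=f_B|_{A\cap B}$ for all $\{A,B\}\in J$.*

Section 5.1 proves one fact about the sum-product semiring and one about the max-sum semiring. Section 5.2 shows how to transfer them to $S$, where they hold up to an additive error and up to an integer factor, respectively. Section 5.3 shows that two such weakened statements together force convergence of a power. In Section 5.4 we remove this power by running the algorithm on roots of the factors.

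### 5.1 Two Concrete Semirings

For $y\in\mathbb R_+^N$, let $|y|=\sum_i y_i$, and let $\Omega=\{y\in\mathbb R_+^N\mid |y|\le1\}$. The next proof follows the classical divergence argument for iterative scaling [2], [5].

**Lemma 3.** *Fix a schedule. In $(\mathbb R_+,+,\times)$, runs starting in $\Omega$ stay in $\Omega$ and converge uniformly in the initial point.*

*Proof.* Let the sides of a block have sums $\alpha,\beta$. The update multiplies them by $\sqrt{\beta/\alpha}$ and $\sqrt{\alpha/\beta}$, or sets both to zero if $\alpha\beta=0$. It is continuous, because the new entries are at most $\sqrt{\alpha\beta}$. It lowers $|y|$ by $(\sqrt\alpha-\sqrt\beta)^2$. Call the block balanced if $\alpha=\beta$.

For $u\in\Omega$, let

$$D_u(y)=|y|-|u|+\sum_{i:\,u_i>0}u_i\log(u_i/y_i).$$

This is a continuous map $\Omega\to[0,\infty]$ vanishing only at $u$. By compactness, the sets $W_\delta=\{D_u<\delta\}$ form a neighborhood base at $u$.

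Updating a block that is balanced at $u$ does not increase $D_u$. Indeed, if $\alpha\beta>0$, the changes of the logarithmic terms cancel. If $\alpha\beta=0$, then either $u$ vanishes on the block or $D_u(y)=\infty$.

Let $u$ be a cluster point of a run $(y^k)$, so that $|y^k|$ decreases to $|u|$. Suppose some scheduled block is unbalanced at $u$. Choose $\delta,\eta>0$ such that, on $W_\delta$, each such block lowers $|y|$ by at least $\eta$. At some time we have $y^k\in W_\delta$ and $|y^k|<|u|+\eta$. The run stays in $W_\delta$ until the next such block is updated. Then $|y|$ falls below $|u|$, a contradiction.

Hence every $W_\delta$ is invariant under all scheduled updates. The run enters this open set at some time. By continuity, all runs with nearby initial points lie in it at that time and thereafter. By compactness of $\Omega$, the runs are uniformly Cauchy. □

Next, for $j=1,\dots,N$, define the polynomials

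$$P_j(y)=\sum_{\pi}\prod_{r=1}^N\big(y_{\pi(r)}+y_j\big)^{2^{r-1}},\qquad Q_j(y)=y_jP_j(y), \tag{7}$$

where $\pi$ ranges over all permutations. In $(\mathbb R,\max,+)$, the polynomial $P_j$ is, up to scale, the sorted energy of Voráček and Werner [12] applied to the vector with entries $\max\{y_i,y_j\}$. We adapt their argument to this moving threshold. In the following lemma, arithmetic is ordinary.

**Lemma 4.** *Let $y,y'\in\mathbb R^N$, $c\in\mathbb R$ and $d\ge0$ satisfy*

$$y'_i\le y_i+d,\qquad y'_i\le\max\{y_i,c\}\qquad\text{for all }i,$$

*and let $(y_{i^*},y'_{i^*})=(c+d,c)$ for some $i^*$. Then the max-sum values of $P_j$ and $Q_j$ at $y'$ are at most those at $y$. In particular, this holds for every max-sum block update.*

*Proof.* Put $z_i=\max\{y_i,y_j\}$ and $z'_i=\max\{y'_i,y'_j\}$. Then $P_j(y)=\max_\pi\sum_r2^{r-1}z_{\pi(r)}$. If $y_j\ge c$, then $y'_j\le y_j$ and $z'\le z$, and we are done.

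If $y_j<c$, then $z,z'$ satisfy the same hypotheses as $y,y'$. Let $\pi$ sort $z'$ increasingly, with $i^*=\pi(t)$ last among the entries equal to $c$. The entries in positions after $t$ exceed $c$, so they have not increased. Therefore

$$P_j(y')-P_j(y)\le-2^{t-1}d+\sum_{r<t}2^{r-1}d=-d.$$

Since $y'_j\le y_j+d$, the claim for $Q_j$ follows. For a block update whose sides have maxima $\alpha\ge\beta$, take $c=(\alpha+\beta)/2$ and $d=(\alpha-\beta)/2$. □

### 5.2 Transferring Inequalities

Let $S$ be solvable, and let $S_1$ be the subsemiring $\{x\mid x\lesssim1\}$. A **character** is a map $\varphi\colon S_1\to\mathbb R_+$ preserving $+$, $\times$ and $1$.

We use the Kadison-Dubois theorem [3]. Let $R$ be a commutative ring with identity. Let $T\subseteq R$ contain $0,1$ and be closed under addition and multiplication. Suppose that for each $r\in R$ there is a positive integer $n$ with $n-r\in T$. If $\psi(r)>0$ for every unital homomorphism $\psi\colon R\to\mathbb R$ with $\psi(T)\subseteq\mathbb R_+$, then a positive integer multiple of $r$ lies in $T$. (If $-1\in T$, then $T=R$ and this is trivial.)

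We also need the implication

$$a+w\le b+w\ \Longrightarrow\ a+w/n\le b+w/n\quad\text{for all }n\ge1. \tag{8}$$

It holds because induction gives $na+w\le nb+w$. The same is true with equalities.

**Lemma 5.** *If $x,y\in S_1$ and $\varphi(x)\le\varphi(y)$ for all characters $\varphi$, then $x\le y+\varepsilon$ for every $\varepsilon$.*

*Proof.* Let $R$ be the ring of formal differences of $S_1$. Elements $a,b$ have the same image in $R$ exactly when $a+w=b+w$ for some $w\in S_1$. Let $T$ consist of $0$ and the image of $S_1$.

The Kadison-Dubois theorem applies to $y+\varepsilon/2-x$. Since $T$ contains the positive rationals, this element lies in $T$. Hence $x+w\le y+\varepsilon/2+w$ for some $w\in S_1$. Apply (8) with $n$ so large that $w/n\le\varepsilon/2$. □

**Lemma 6.** *Let $F,G$ be polynomials with $F\le G$ everywhere in $(\mathbb R,\max,+)$. For all sufficiently large integers $L$, we have $F(a)^L\lesssim G(a)^L$ for all $a\in S^m$.*

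*Proof.* By the separation theorem, every exponent vector of $H=F+G$ is a convex combination of exponent vectors of $G$. The weights can be taken rational, with a common denominator $L_0$. The $L_0$th power of each monomial of $H$ is then a product of $L_0$ monomials of $G$.

Lemma 2 gives $(\sum_i t_i)^{L_0}\lesssim\sum_i t_i^{L_0}$. Hence $H^{L_0}\lesssim G^{L_0}$ at every $a$. Finally, $H^L\lesssim G^L$ implies

$$H^{L+1}\lesssim HG^L\le GH^L\lesssim G^{L+1}.\qquad\square$$

### 5.3 Consequences of Compactness

In this subsection $S$ is solvable and interval-compact.

**Lemma 7.**

1) *If nets $x_\nu\to x$ and $y_\nu\to y$ satisfy $x_\nu\preceq y_\nu$, and $(y_\nu)$ is bounded, then $x\preceq y$.*
2) *The relation $\preceq$ is antisymmetric.*
3) *If $\le$ is closed in $S\times S$, then $\preceq$ coincides with $\le$.*

*Proof.* 1) Fix $\varepsilon$. We can write $(1+2\varepsilon)y_\nu=x_\nu+w_\nu$ with $\varepsilon y_\nu\le w_\nu\le(1+2\varepsilon)y_\nu$. A subnet of $(w_\nu)$ converges to some $w$, and $(1+2\varepsilon)y=x+w$.

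2) Let $x\preceq y\preceq x$. For each rational $d>0$ we have $x\le y+dx/2$ and $y\le x+dx$. The first inequality provides $h\ge x/2$ with

$$x+dh=y+dx.$$

The second gives $x+dh\le x+2dx$, so $h\le3x$ by (8). Thus $h$ lies in an interval independent of $d$.

Let $\theta\in S$ be a cluster point of the sequence $1+1/n$. Every neighborhood of $\theta$ contains the images of two rationals $q<q'$ from this sequence. Taking $d=q'-q$ and adding $qh+qx$ to the last display gives

$$x+q'h+qx=y+qh+q'x.$$

Shrink the neighborhood and pass to a subnet along which $h\to h^*$. Then $x+w=y+w$, where $w=\theta(h^*+x)$. By part 1, $w\lesssim x\lesssim y$. By (8), $x+w/n=y+w/n$, and $w/n$ is below both $x$ and $y$ for large $n$. Hence $x+x=y+x=y+y$, so $x=y$.

3) By parts 1 and 2, every cluster point of $1+1/n$ equals $1$. Thus $(1+1/n)y\to y$, which gives the claim. □

In particular, if the canonical order is closed, the bound in Theorem 3 is non-increasing in that order.

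**Lemma 8.** *Let $(x_k)$ be a bounded sequence with $x_{k+1}\lesssim x_k$ for all $k$. Suppose that for every $\varepsilon$ we have $x_l\le x_k+\varepsilon$ for all sufficiently large $k,l$. Then any two cluster points $u,v$ satisfy $u^4=v^4$.*

*Proof.* We take limits by Lemma 7. Let $\lambda$ be a lower bound of the sequence, and let $z$ be a cluster point of $\lambda+1/n$. Then $z\preceq\lambda+\varepsilon$ for every $\varepsilon$, so $z\preceq z'$ for any other cluster point $z'$. By symmetry $z=z'$, and hence $\lambda+1/n\to z$.

The second hypothesis gives $u\preceq v+\varepsilon$, so $u+z\preceq v+\lambda+2\varepsilon$. Letting $2\varepsilon=1/n$ tend to zero yields $u+z\preceq v+z$.

For $l\ge k$ sufficiently large, choose an integer $n$ with $x_l\le nx_k$. Then

$$zx_l\preceq(\lambda+\varepsilon/n)x_l\le\lambda x_k+\varepsilon\lambda+\varepsilon x_k\le(\lambda+2\varepsilon)x_k.$$

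Passing to the limit first in $l$, then in $k$, and then in $\varepsilon$, we get $zu\preceq zv$.

By symmetry and antisymmetry, $u+z=v+z$ and $zu=zv$. With $s=u+z=v+z$, we obtain

$$us=uv+uz=uv+vz=vs.$$

By Theorem 1, $s$ divides $u^2$ and $v^2$. Apply Lemma 1. □

**Lemma 9.** *Let $K\ge1$ be an integer and let $v$ be a splitting of $r\in S^m$. There exist $u\in S^m$ and $s\in S$ with*

$$r_i=u_is,\qquad s^K=\sum_i u_i^K,\qquad u_i\lesssim v_i,\qquad s\lesssim\sum_i v_i.$$

*Proof.* The function $h(p)=(\sum_i p_i^K)^{1/(2K)}$ maps $\Delta$ into $[1/m,1]$. Using Bernstein polynomials with rounded coefficients, approximate $h$ and $1/h$ uniformly on $\Delta$ by homogeneous polynomials $F$ and $G$ of a common degree $D\ge1$.

Write $\tau$ for the sum of the variables $w_i$, and fix $\varepsilon$. If the approximation is close enough, the ratios

$$\frac{FG}{\tau^{2D}}\qquad\text{and}\qquad\frac{\tau^KF^K}{G^K\sum_i w_i^K}$$

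lie strictly between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$ on $\Delta$. Likewise, $F/\tau^D$ and $G/\tau^D$ lie strictly between $1/(2m)$ and $2m$. By Lemma 2, the corresponding inequalities between numerators and denominators hold in $S$.

By (5), write $v_i=w_i\tau^n$ with $w\in S^m$ and $n\ge D$. Then $\sum_i v_i=\tau^{n+1}$ and $r_i=w_i\tau^{2n+1}$. Set

$$u_i=w_i\tau^{n-D}G(w),\qquad s=\tau^{n+1-D}F(w).$$

In each of the two required equalities, either side is now at most $1+\varepsilon$ times the other. Also, $u_i$ and $s$ are within a factor $2m$ of $v_i$ and $\sum_i v_i$, respectively. They therefore lie in intervals independent of $\varepsilon$. Take a cluster point of $(u,s)$ as $\varepsilon\to0$ and apply Lemma 7. □

### 5.4 Proof of Theorem 3

Along any run, the product of the factors is constant, and each pair in $J$ has equal marginals infinitely often. Both are closed conditions, which proves the last statement of the theorem. If runs always exist, then $S$ is solvable and splittings exist. Conversely, let $S$ be solvable and fix a network and a schedule.

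*Step 1: choosing the exponent.* For each block $e=(I,I')$, define polynomial maps $\Phi_e,\Psi_e\colon S^N\to S^N$. The map $\Phi_e$ multiplies each side of the block by its own sum. The map $\Psi_e$ multiplies each side by the sum of the other side. Both keep the remaining entries. By (4), $\Psi_e(v)$ is an update of $\Phi_e(v)$ in any semiring.

By Lemmas 4 and 6, there is a power of two $L$ such that

$$F(\Psi_e(v))^L\lesssim F(\Phi_e(v))^L \tag{9}$$

for all $v\in S^N$, all blocks $e$, and all polynomials $F$ in (7). Put $K=2^{N+4}L$.

*Step 2: constructing the run.* Every element is a square, so the initial network has a componentwise $K$th root $r^0\in S^N$. Scaling all entries by an invertible element preserves standard runs and convergence. Dividing $r^0$ by $1+\sum_i r_i^0$, we may therefore assume $\sum_i r_i^0\le1$.

Given $r=r^k$ and the next block $e=(I,I')$, split both sides to write $r=\Phi_e(v)$. Lemma 9 gives

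$$r_i=u_is\ \ (i\in I),\qquad r_j=u_jt\ \ (j\in I'),\qquad s^K=\sum_{i\in I}u_i^K,\qquad t^K=\sum_{j\in I'}u_j^K.$$

Set $r_i^{k+1}=u_it$ and $r_j^{k+1}=u_js$, keeping the other entries. The vectors $(u_i^K)_{i\in I}$ and $(u_j^K)_{j\in I'}$ are splittings of the two sides of $r^K$. Thus the componentwise powers $f^k=(r^k)^K$ form a standard run.

Lemma 9 also gives $r^{k+1}\lesssim\Psi_e(v)$ componentwise. By (9),

$$F(r^{k+1})^L\lesssim F(r^k)^L. \tag{10}$$

*Step 3: additive estimates.* All entries of $r^k$ lie in $S_1$. Indeed, suppose this holds for $r=r^k$. On the block, $v_i^2\le r_i$, so (6) gives $v_i\lesssim1+v_i^2\lesssim1$. Hence it holds for $r^{k+1}$.

For each character $\varphi$, the sequence $\varphi(f^k)$ is a run in $\mathbb R_+$ starting in $\Omega$. By Lemma 3 and uniform continuity of the $K$th root, $\varphi(r^k)$ stays in $[0,1]^N$ and converges uniformly in $\varphi$. Lemma 5 gives $r_i^k\le2$ and, for every $\varepsilon$,

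$$F(r^l)^L\le F(r^k)^L+\varepsilon\qquad\text{for all sufficiently large }k,l. \tag{11}$$

Step 2 preserves $\prod_A r_A(x_A)$ for every configuration $x_V$. Since all entries are at most $2$,

$$r_A^k(x_A)\ge2^{1-|E|}\prod_{B\in E}r_B^0(x_B).$$

Thus each entry of $r^k$, and each $F(r^k)^L$, forms a bounded sequence.

*Step 4: comparing cluster points.* Let $p,q$ be cluster points of $(r^k)$. By (10), (11) and Lemma 8, $F(p)^{4L}=F(q)^{4L}$ for every $F$ in (7). Fix $j$ and put

$$s=P_j(p)^{4L}=P_j(q)^{4L},\qquad x=p_j^{4L},\qquad y=q_j^{4L}.$$

The equality for $Q_j$ reads $xs=ys$. The polynomial $P_j$ contains the $(2^N-1)$th power of its $j$th variable, so $x^{2^N-1}\le s$ and $y^{2^N-1}\le s$. By Theorem 1, $s$ divides $x^{2^{N+1}}$ and $y^{2^{N+1}}$. Lemma 1 gives $x^{2^{N+2}}=y^{2^{N+2}}$, that is, $p_j^K=q_j^K$.

The sequence $(r^k)$ lies in a compact set, and all its cluster points have the same $K$th power. Hence $(f^k)$ converges. Together with Theorem 2, this proves part 1.

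If $S$ is uniquely solvable, the run just constructed is the only run. If some system (2) has two solutions, each of them is an update of the other, and alternating between them gives a divergent run. Part 2 now follows from Theorem 1. □

## 6 Instances of the Framework

### 6.1 Finite Semirings

Finite semirings are interval-compact in the discrete topology. Among them, the distributive lattices treated in [13] turn out to be the only instances.

**Theorem 4.** *A finite semiring is solvable if and only if it is a distributive lattice.*

*Proof.* In a distributive lattice, every vector is its own splitting. Conversely, let $S$ be finite and solvable. Squaring is onto, hence a permutation, so $x^n=x$ identically for some $n\ge2$. By Lemma 7, $\le$ is antisymmetric.

The element $g=1+x$ is invertible, so $1\le g\le g^{n-1}=1$. Thus $1+x=1$ for all $x$, which gives $y+xy=y$ and $y+y=y$. Finally, $x\le1$ gives $x=x^n\le x^2\le x$. So both operations are idempotent and satisfy absorption. □

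### 6.2 Continuous t-Norms and Truncated Addition

Consider the compact semiring $([0,1],\max,\otimes)$, where $\otimes$ is any continuous t-norm. Given a vector $a$, the intermediate value theorem provides $s$ with $s\otimes s=\max_i a_i$, and then $u_i\le s$ with $u_i\otimes s=a_i$. Taking $u_i=s$ at a maximal entry gives a splitting. By Theorem 3, convergent runs always exist, and all runs converge exactly when $x\mapsto x\otimes x$ is injective.

Injectivity fails in the max-sum semiring on $[-1,0]$ with truncated addition, so some runs diverge there. The particular rule tested in [13, Section 5.3.3] performs a max-sum update and then raises every entry below $-1$ to $-1$. It satisfies the hypotheses of Lemma 4. The max-sum values of $P_j$ and $Q_j$ are therefore non-increasing and bounded, so their difference $y_j$ converges. Hence this rule converges under every schedule.

### 6.3 Lexicographic Max-Sum Semiring

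Consider $\mathbb R^2$ with lexicographic maximum and componentwise addition [13, Section 5.3.4]. It is uniquely solvable, and its operations are continuous in the order topology. The following example shows that compactness cannot be dropped from Theorem 3. It is modeled on the system of affine functions without a fixed point in [14, Example 4].

**Example 2.** Let $X_1=X_2=X_3=\{0,1\}$ and $|X_4|=1$. Take factors on $A=\{1,2,3\}$, $B=\{1,2,3,4\}$, $\{1\}$, $\{2\}$ and $\{3\}$. Let $J$ couple each unary factor with $A$ and with $B$.

Set the first component to $0$ on unary tuples, on tuples of $A$ with exactly one $1$, and on tuples of $B$ with exactly one $0$ among $x_1,x_2,x_3$. Set it to $-1$ elsewhere. Both sides of every block contain a tuple with first component $0$, so first components never change.

Denote the second components of these tuples by $\phi_i(x_i)$, by $g_i$ (the tuple of $A$ with $x_i=1$), and by $h_i$ (the tuple of $B$ with $x_i=0$). Marginal consistency requires

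$$\phi_i(1)=g_i=\max_{j\ne i}h_j,\qquad\phi_i(0)=h_i=\max_{j\ne i}g_j.$$

These conditions force $g_i=h_j$ for $i\ne j$, so all twelve numbers coincide. In particular, the quantities

$$q_i=g_i-h_i+\phi_i(1)-\phi_i(0)$$

all vanish. A block update adds a number to one side and subtracts it from the other, which changes $q_1,q_2,q_3$ by a common amount. If initially $q_1\ne q_2$, no limit can satisfy the displayed conditions. The run therefore diverges under every schedule, in both the order and the Euclidean topology.

### 6.4 Expectation Semirings

Let $\mathbb R\oplus\mathfrak m$ be a finite-dimensional commutative real algebra in which $\mathfrak m$ is a nilpotent ideal, and let $S=\mathbb R_{++}+\mathfrak m$. This includes the expectation semiring of [13, Section 5.5] and its higher-order versions [9]. Every element of $S$ is invertible and has a unique square root, so $S$ is uniquely solvable. It is not interval-compact when $\mathfrak m\ne0$.

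**Theorem 5.** *Every run in $S$ converges in the Euclidean topology.*

The claim amounts to convergence of the derivatives of the sum-product iterates, a question studied for Sinkhorn's algorithm in [10]. To handle arbitrary schedules, we prove a nonlinear version of the finite-length property of products of projections [8].

*Proof.* The real parts form a run in $\mathbb R_{++}$, starting at some $p$. By Theorem 3 it converges to a positive vector $u$ at which all scheduled blocks are balanced. Near $u$, use complex coordinates $y_i=u_i\exp z_i$ and the inner product $\langle z,z'\rangle=\sum_i u_iz_i\overline{z'_i}$.

For a block $e=(I,I')$ with sums $\alpha,\beta$, let $d_e=\mathbf 1_I-\mathbf 1_{I'}$. The update extends holomorphically to $z'=z+w$, where $w=\tfrac12\log(\beta/\alpha)\,d_e$. For a set $\mathcal F$ of scheduled blocks, let $h(z)$ be the orthogonal projection of $\exp z-\mathbf 1$ onto the span of $\{d_e\mid e\in\mathcal F\}$.

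For $e\in\mathcal F$ we have $\alpha-\beta=\langle h(z),d_e\rangle$. Hence, for $\|z\|=O(\rho)$ with $\rho$ small,

$$\|w\|=O(\|h(z)\|),\qquad h(z')=h(z)+w+O(\rho\|w\|),\qquad h(z')\perp d_e.$$

It follows that

$$\|h(z')\|^2=\|h(z)\|^2-\|w\|^2+O(\rho\|w\|\,\|h(z)\|). \tag{12}$$

We claim that any finite sequence of updates from $\mathcal F$, started at $z$ sufficiently near $0$, is defined and has total length $O(\min\{\|h(z)\|,\mu\})$. Here $\mu$ is its longest step, and neither the neighborhood nor the constant depends on the sequence.

We use induction on $|\mathcal F|$, the empty case being trivial. Cut the sequence into rounds, each ending as soon as all blocks of $\mathcal F$ have occurred in it. Consider a round starting at $\|z\|\le\rho$, with length $\ell$, longest step $\mu'$, and $H=\|h(z)\|$. All its steps but the last use a proper subset of $\mathcal F$. By induction, $\ell=O(\min\{H,\mu'\})$.

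In a complete round, each $\langle h,d_e\rangle$ vanishes at some moment. Since $h$ is Lipschitz and lies in the span of the $d_e$, this gives $H=O(\ell)=O(\mu')$. Summing (12) over the round shows that $\|h\|^2$ drops by at least $\mu'^2-O(\rho H^2)$. For a sufficiently small fixed $\rho$, each complete round thus contracts $\|h\|$ by a fixed factor less than one.

As long as rounds start within distance $\rho$ of $0$, their lengths are therefore bounded by a geometric series with sum $O(\|h(z^0)\|)$, where $z^0$ is the initial point. If $z^0$ is small enough, this keeps all rounds within that distance. If there is a complete round, then also $\|h(z^0)\|=O(\mu)$. Otherwise the induction hypothesis applies directly. This proves the claim.

The run from $p$ eventually comes arbitrarily near $u$. By the claim, the maps $Y^k$ sending an initial point to its $k$th iterate are holomorphic and uniformly bounded on a complex ball around $p$. They converge at its real points by Theorem 3. By Montel's theorem and the identity theorem, they converge locally uniformly, so all their Taylor coefficients at $p$ converge.

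Substitute the nilpotent parts of the initial network into the Taylor series of $Y^k$. This substitution preserves sums and products, hence equations (3), so it produces the unique run in $S$. Only a fixed finite set of Taylor coefficients contributes. Therefore this run converges. □

## 7 Summary

Marginal consistency of a pair can always be enforced exactly when every vector has a splitting. This one condition makes the upper bound monotone under standard updates, up to a factor arbitrarily close to one. In an interval-compact semiring, it also yields a convergent run for every network and schedule, and all runs converge exactly when updates are unique. Without interval-compactness, both behaviors occur: the algorithm converges in expectation semirings and can diverge in the lexicographic max-sum semiring. A characterization covering arbitrary topological semirings remains open.
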